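# How often is a single alternate best response enough? A limit law for random smooth bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many alternate best responses the follower has at the optimum of a typical nonconvex bilevel program. The objectives are correlated smooth stationary Gaussian fields, with a common compactly supported covariance, on a product of tori. There are no further constraints. As the tori grow, with fixed dimensions and a limiting ratio of log-volumes, we find the limit distribution of this number at every correlation in $(-1,1)$ except one critical value. There are three regimes: no alternate best response, an explicit law charging every value from $0$ to the leader's dimension $n$, and exactly $n$. With probability tending to one, every alternate best response is needed in the optimality condition. This gives the limiting probability that a condition with a single one holds. For independent objectives, the law is expressed through the solid angles of regular simplices.

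**Key Words:** Bilevel optimization, optimality conditions, Gaussian random fields, Kac–Rice formula

## 1 Introduction

We study bilevel programs of the form

$$\max_{x\in X,\,y\in Y}F(x,y)\quad\text{subject to}\quad y\in S(x):=\arg\max_{z\in Y}f(x,z), \tag{BLPP}$$

where $X$ has dimension $n$, $Y$ has dimension $m$, and $F$ and $f$ are smooth but not concave. At an optimal solution $(x^*,y^*)$, the points $z_1,\dots,z_K$ of $S(x^*)\setminus\{y^*\}$ are the follower's *alternate best responses*. Our goal is to find the distribution of $K$ when $F$ and $f$ are random.

The number $K$ determines the form of the optimality condition. Following Mirrlees [12], one looks for $\theta\in\mathbb R^m$ and $\beta\ge0$ such that

$$
\begin{aligned}
0&=\nabla_xF(x^*,y^*)+\nabla^2_{xy}f(x^*,y^*)\theta+\sum_{j=1}^K\beta_j\big(\nabla_xf(x^*,y^*)-\nabla_xf(x^*,z_j)\big),\\
0&=\nabla_yF(x^*,y^*)+\nabla^2_{yy}f(x^*,y^*)\theta .
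\end{aligned}\tag{1}
$$

Ye and Zhu [15] derive conditions of this kind from calmness assumptions. Ke and Ryan [9], motivated by contract theory, propose a condition that keeps only one term of the sum. Section 3.1 gives a polynomial program that satisfies their constraint qualifications and needs two terms, so their theorem does not hold as stated. This leaves a quantitative question: how often is one term enough?

Genericity theory does not answer it. Jongen and Shikhman [8] and Ke, Yao, Ye and Zhang [10] describe generic programs with $n=1$, and Bulinski, White and Nguyen [5] treat generic finite Stackelberg games. Such results say which configurations occur, but not how often. The closest probabilistic results concern the supports of equilibria in random matrix games, due to Jonasson [7], Bárány, Vempala and Vetta [4], and Zhou [16]. We know of no earlier result on the distribution of $K$ for smooth programs.

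We take $F$ and $f$ to be stationary Gaussian fields with correlation $\rho$ and a smooth, compactly supported, normalized covariance. The sets $X$ and $Y$ are large tori. When all their sides have the same length, Theorems 1 and 2 give the following picture as that length grows.

- If $\rho>\sqrt{m/(n+m)}$, then $K=0$ with probability tending to one.
- If $-\sqrt{n/(n+m)}<\rho<\sqrt{m/(n+m)}$, then $K$ has an explicit limit law with support $\{0,\dots,n\}$.
- If $\rho\le-\sqrt{n/(n+m)}$, then $K=n$ with probability tending to one.

The limit depends on the covariance only through its normalization. For independent objectives, the limiting probability of $K=k$ is proportional to

$$\frac{\sqrt{k+1}\;A_k\,(4\pi m/n)^{k/2}}{\Gamma\big((n-k+1)/2\big)},$$

where $A_k$ is the normalized solid angle at a vertex of the regular $k$-simplex. If $n$ and $m$ then grow in proportion, this law concentrates near $nm/(n+m)$, and the probability that one term suffices is exponentially small. In the middle regime we also obtain the limit laws of the multipliers and of the optimal value. We do not treat the upper threshold itself, nor inequality constraints.

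The proof counts solutions of (1) with the Kac–Rice formula, keeping the indicator of global optimality inside the expectation. Azaïs and Wschebor [3, Chapter 7] use this device for the maximum of one field on a fixed set. Here the feasible set is random, is correlated with the objective, and is itself defined by global maxima. At small scales its pieces resemble the cells of the Gaussian–Voronoi tessellation of Gusakova, Kabluchko and Thäle [6]. Gaussian maxima over convex sets are tied to intrinsic volumes by Vitale [14]. These two facts suggested the formula above, but the proofs do not use them.

## 2 Counting alternate best responses in random bilevel programs

### 2.1 A Gaussian model

We assume the following throughout this section.

**(A1)** $X=(\mathbb R/R_1\mathbb Z)^n$ and $Y=(\mathbb R/R_2\mathbb Z)^m$, with $n,m\ge1$ fixed. The volumes $|X|,|Y|$ tend to infinity, and $\ln|Y|/\ln|X|\to\alpha\in(0,\infty)$.

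**(A2)** $f$ and $\xi$ are independent centered stationary Gaussian fields on $X\times Y$ with covariance $r$. Here $r$ is a fixed compactly supported $C^\infty$ positive definite function on $\mathbb R^{n+m}$ with $r(0)=1$ and $\nabla^2r(0)=-I$.

**(A3)** $F=\rho f+c\,\xi$, where $\rho\in(-1,1)$ is fixed and $c=\sqrt{1-\rho^2}$.

Equal side lengths give $\alpha=m/n$. "Whp" means with probability tending to one. The positive constants $C$ and $\kappa$ may change from line to line. We write $\varphi_d$ for the standard normal density on $\mathbb R^d$, $\varphi=\varphi_1$, and $\bar\Phi$ for the normal tail.

Fix $\ell\ge2$ such that $r(h)=0$ for $|h|\ge\ell-1$, and let $B$ be the closed ball of radius $\ell$ in $\mathbb R^{n+m}$. The fields are smooth, and their restrictions to sets at distance at least $\ell-1$ are independent. The value and the first partial derivatives of either field at a point are independent standard normals. Since $r(h)=1$ with $h\ne0$ would make $r$ periodic,

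$$1-r(h)\ge\kappa\min\{|h|^2,1\}. \tag{2}$$

Given $f$, the leader maximizes over a compact set a continuous Gaussian process whose increments have positive variance. The optimum $(x^*,y^*)$ is therefore almost surely unique [11, Lemma 2.6]. Let $V$ be the optimal value.

Let $a$ and $b$ be the largest roots of

$$|X|(2\pi)^{-(n+1)/2}a^{n-1}e^{-a^2/2}=1,\qquad |Y|(2\pi)^{-(m+1)/2}b^{m-1}e^{-b^2/2}=1. \tag{3}$$

Then $a\sim\sqrt{2\ln|X|}$ and $b/a\to\sqrt\alpha$. Put

$$v=\rho b+ca,\qquad s^*=\frac{a(V-v)}{c},\qquad \nu=c+\rho\sqrt\alpha=\lim\frac va,\qquad \gamma=\frac{\rho}{c\sqrt\alpha}.$$

The two thresholds are $\rho_+=\sqrt{\alpha/(1+\alpha)}$ and $\rho_-=-1/\sqrt{1+\alpha}$. Note that $\gamma<1$ exactly when $\rho<\rho_+$, and $\nu>0$ exactly when $\rho>\rho_-$.

We use four standard tools.

**(T1)** (Borell–TIS [2, Theorem 2.1.1].) The supremum of an almost surely bounded centered Gaussian process with variances at most $\sigma^2$ has finite mean. It exceeds this mean by $t$ with probability at most $e^{-t^2/2\sigma^2}$. A union bound over unit cubes then shows that whp $|\nabla f|,|\nabla\xi|\le Ca$ everywhere.

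**(T2)** ([1, Section 6.9], [13, Sections 7 and 14].) For fixed $x$, the maximum of $f(x,\cdot)$ over a unit cube exceeds $t$ with probability asymptotic to $(2\pi)^{-(m+1)/2}t^{m-1}e^{-t^2/2}$ as $t\to\infty$. The maximum over a Euclidean cube of volume $(1+o(1))|Y|$ is below $b+\tau/b$ with probability tending to $\exp(-e^{-\tau})$.

**(T3)** (Kac–Rice [3, Theorem 6.4 and Proposition 6.5].) Let $\Xi$ be a smooth Gaussian field from an open subset of $\mathbb R^d$ to $\mathbb R^d$, with nondegenerate values. Let $\chi\ge0$ be a weight depending on the point and on fields jointly Gaussian with $\Xi$. Then

$$\mathbb E\sum_{\Xi(\Pi)=0}\chi(\Pi)=\int p_{\Xi(\Pi)}(0)\,\mathbb E\big[\,|\det\Xi'(\Pi)|\,\chi(\Pi)\mid\Xi(\Pi)=0\big]\,d\Pi .$$

The cited statement is for bounded continuous weights. It extends to Borel weights because both sides define measures that are finite over compact parameter sets.

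**(T4)** (Bulinskaya [3, Proposition 6.11].) A smooth Gaussian field with nondegenerate values and more components than parameters almost surely has no zero.

Let $Y'$ be $Y$ with at most $n+1$ open balls of radius $\ell$ removed, and let $M'(x)=\max_{Y'}f(x,\cdot)$. Uniformly in $Y'$,

$$
\begin{aligned}
\mathbb P\big(M'(x)<b+\tau/b\big)&\to\exp(-e^{-\tau})&&\text{for fixed }\tau,\\
\mathbb P\big(M'(x)\le b+\tau/b\big)&\le\exp(-\kappa e^{-\tau})&&\text{for }-b\le\tau\le0 .
\end{aligned}\tag{4}
$$

The first line follows from (T2), because $Y'$ differs from a cube of side $R_2-\ell$ by a set covered by $o(|Y|)$ unit cubes. For the second, apply (T2) to $\kappa|Y|$ unit cubes at mutual distance at least $\ell$.

### 2.2 Localization

We first bound the payoffs of both players from below.

**Lemma 1** *(a) Uniformly in $Y'$, whp $M'(x)\ge b-1$ for all $x\in X$. (b) For every $s\le0$, $\limsup\mathbb P(s^*\le s)\le Ce^{s}$. In particular, whp $V\ge v-1$.*

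*Proof* (a) Take $\tau=-b/2$ in (4). At a fixed $x$, the bound $M'(x)>b-\frac12$ fails with probability at most $\exp(-\kappa e^{b/2})$. A grid in $X$ with mesh of order $a^{-2}$ has $e^{O(a^2)}$ points. A union bound and the gradient bound in (T1) give (a).

(b) Take a grid of points $x_i\in X$ with mesh between $1/a$ and $2/a$. It has $N\asymp|X|a^n$ points. Call $x_i$ *ordinary* if $|\max_Yf(x_i,\cdot)-b|\le1/b$. By (4) this has probability at least $\kappa$, and these events are independent at distance $\ell$. By Chebyshev's inequality, whp at least $\kappa N$ points are ordinary.

Condition on such an $f$, choose $y_i\in S(x_i)$, and put $\xi_i=\xi(x_i,y_i)$. Let $u=a+s/a+1/(cb)$, and let $T$ count the ordinary points with $\xi_i>u$. If $T>0$, then $s^*>s$. By (3), $\mathbb ET\ge\kappa e^{-s}$ for large $a$. If $\xi_i$ and $\xi_j$ have correlation $r_{ij}$, then

$$\mathbb P(\xi_i>u,\ \xi_j>u)\le\bar\Phi\big(u\sqrt{2/(1+r_{ij})}\big)\le\bar\Phi(u)\,e^{-u^2(1-r_{ij})/4}.$$

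By (2), the sum of the last factor over all $j$ with $|x_i-x_j|<\ell$ is bounded. Hence $\operatorname{Var}T\le C\,\mathbb ET$, and $\mathbb P(T=0)\le Ce^s$. □

Say that a field $\phi$ has a *bump of height $t$ at $p$* if

$$\|\phi(p+\cdot)-t\,r\|_{C^3(B)}\le a^{2/3}.$$

Given $x$ and $z_0,\dots,z_k$, write $p_j=(x,z_j)$, $g_j=\nabla_xf(p_j)$ and $H_j=\nabla^2_{yy}f(p_j)$. Let $D$ be the $n\times k$ matrix with columns $g_0-g_j$, $j\ge1$. The following deterministic fact is proved in Appendix A.1.

**Claim 1** *Suppose that, for each $j$, $\nabla_yf(p_j)=0$ and $f$ has a bump of height $b$ at $p_j$. Let $U$ be the ball of radius $a^{-1/7}$ about $x$. The following hold for large $a$, with uniform error terms.*

*(a) $f(x,z)<f(p_j)$ for $0<|z-z_j|\le\ell$. Also $H_j=-bI+o(a)$ and $\nabla^2_{xy}f(p_j)=o(a)$.*

*(b) The equation $\nabla_yf=0$ has a smooth solution $y=\zeta_j(x')$ on $U$ with $\zeta_j(x)=z_j$. Every point of $p_j+B$ at which $\nabla_yf=0$ and $f\ge b-1$ lies on its graph.*

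*(c) Put $f_j(x')=f(x',\zeta_j(x'))$ and*
$$\mathcal L(x')=F(x',\zeta_0(x'))+\sum_{j\ge1}\beta_j\big(f_0(x')-f_j(x')\big).$$
*If $\xi$ has a bump of height $a$ at $p_0$, then on $U$*
$$\nabla^2\mathcal L=-vI+(1+|\beta|)\,o(a). \tag{5}$$

**Lemma 2** *Let $\rho<\rho_+$.*

*(a) Whp $f$ has a bump of height $b$ at $(x^*,z)$ for every $z\in S(x^*)$, and $\xi$ has a bump of height $a$ at $(x^*,y^*)$.*

*(b) For fixed $x$, whp no point $(x',y')$ with $|x'-x|\le\ell$ has both $f\ge b-1$ and $F\ge v-1$.*

*Proof* Take a product grid in $X\times Y$ with mesh of order $a^{-2}$. It has $e^{(a^2+b^2)/2+O(\ln a)}$ points. By (T1), whp moving from any point to the nearest grid point changes $f$ and $\xi$ by $o(1)$.

Call a grid point $q$ a *candidate* if $\delta=f(q)-b$ and $\delta'=F(q)-v$ are both at least $-2$. The density of $(\delta,\delta')$, multiplied by the number of grid points, is at most

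$$e^{O(\ln a)}\exp\big(-(b-\rho a/c)\,\delta-(a/c)\,\delta'\big).$$

Since $\gamma<1$, both coefficients are positive and of order $a$. So the expected number of candidates is at most $e^{O(a)}$. Moreover, for a large constant $C$, whp every candidate has $\delta,\delta'\le C$. Only a fraction $O(1/|X|)$ of the grid has $x$-coordinate within $\ell+1$ of a given $x$, which proves (b).

Call $q$ *rough* if $\|\phi(q+\cdot)-\phi(q)r\|_{C^3(2B)}>a^{2/3}/2$ for $\phi=f$ or $\phi=\xi$. This event is independent of $(f(q),\xi(q))$. By (T1) it has probability at most $e^{-\kappa a^{4/3}}$. Hence whp no candidate is rough. By Lemma 1, whp the grid point nearest to the optimum is a candidate. This gives both bumps at $(x^*,y^*)$. By Claim 1(a), every alternate best response is then farther than $\ell$ from $y^*$.

Given the values at a candidate $q$, consider grid points $q'$ with the same $x$-coordinate, $|q'-q|\ge\ell-1$ and $f(q')\ge b-2$. The expected number within distance $3\ell$ of $q$ is at most $e^{-b^2/2+O(a)}$. The expected number of rough ones beyond that distance is at most $e^{O(a)-\kappa a^{4/3}}$. Both bounds tend to zero after multiplication by $e^{O(a)}$. So whp the grid points nearest to the alternate best responses are not rough. There $f=b+O(1)$, which gives the remaining bumps. □

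Let $\Pi=(x,z_0,\dots,z_k,\beta,\theta)$, where the $z_j$ are pairwise more than $\ell-1$ apart. Define the Gaussian field

$$\Xi(\Pi)=\Big(\big(\nabla_yf(p_j)\big)_{j\ge0},\ \ \nabla_yF(p_0)+H_0\theta,\ \ \big(f(p_0)-f(p_j)\big)_{j\ge1},\ \ \nabla_xF(p_0)+\nabla^2_{xy}f(p_0)\theta+D\beta\Big).$$

It has as many components as parameters. Its values are nondegenerate, because the points $p_j$ are separated and $\nabla\xi(p_0)$ is independent of $f$.

**Lemma 3** *Let $\rho<\rho_+$. Whp $K\le n$, system (1) has a unique solution $(\beta^*,\theta^*)$, and every $\beta^*_j$ is positive.*

*Proof* Consider the equations $\nabla_yf(p_j)=0$, $f(p_0)=f(p_j)$ and $D\lambda=0$, with $\lambda$ a unit vector in $\mathbb R^k$. There is one more equation than there are parameters. By (T4), almost surely $D$ has full column rank whenever the first two groups of equations hold at separated points.

By Lemma 2 and Claim 1(a), whp the best responses to $x^*$ are separated, so $K\le n$. By compactness and the implicit function theorem, all best responses to $x'$ near $x^*$ lie on the graphs of the $\zeta_j$. Thus $x^*$ is a local solution of

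$$\max\ F(x',\zeta_0(x'))\quad\text{subject to}\quad f_0(x')\ge f_j(x'),\quad j=1,\dots,K. \tag{6}$$

The constraint gradients are the columns of $D$, so (6) has unique multipliers $\beta^*\ge0$. Its stationarity condition is (1) with $\theta=-H_0^{-1}\nabla_yF$. Finally, apply (T4) to $\Xi$ restricted to $\beta_j=0$. This shows that almost surely no multiplier vanishes. □

### 2.3 Convergence

For $\rho<\rho_+$ and $0\le k\le n$, define a finite measure on $\mathbb R^k_+$ by

$$\mu_k(d\beta)=\nu_+^{\,n-k}\,\alpha^{k/2}\binom nk\,\Gamma(k+1-\gamma)\,(1+kc^2)\,\frac{d\beta}{\big(c^2+(\rho+\sum_j\beta_j)^2+|\beta|^2\big)^{(n+2)/2}}. \tag{7}$$

Here $\nu_+=\max\{\nu,0\}$, $0^0=1$, and $\mathbb R^0_+$ is a point of mass one. Put

$$w_k=\mu_k(\mathbb R^k_+),\qquad w=w_0+\dots+w_n,\qquad G(s)=\mathbb P(s^*\le s).$$

The function $G$ depends on $X$ and $Y$. A subset of $\mathbb R^k_+$ is *symmetric* if it is invariant under permutations of the coordinates.

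**Lemma 4** *Let $\rho<\rho_+$, and suppose that $\nu>0$ or $k<n$. For every $s_0\in\mathbb R$ and every symmetric Borel set $A\subseteq\mathbb R^k_+$,*

$$\mathbb P(K=k,\ \beta^*\in A,\ s^*>s_0)=\mu_k(A)\int_{s_0}^\infty e^{-s}G(s)\,ds+o(1). \tag{8}$$

*Proof* Let $\chi(\Pi)$ be the indicator that all of the following hold:

- $p_0$ is optimal and $S(x)=\{z_0,\dots,z_k\}$;
- $f(p_0)\ge b-1$, and $f$ has a bump of height $b$ at every $p_j$;
- $\xi$ has a bump of height $a$ at $p_0$;
- $\beta\in A$ and $F(p_0)>v+cs_0/a$.

By Lemmas 1–3, the left side of (8) equals $\frac1{k!}\mathbb E\sum_{\Xi(\Pi)=0}\chi(\Pi)+o(1)$. We evaluate this expectation with (T3).

*Step 1: the Jacobian.* Suppose $\chi=1$. The derivative of the first two blocks of $\Xi$ in $(z_0,\dots,z_k,\theta)$ is block triangular, with diagonal blocks $H_0,\dots,H_k,H_0$. Eliminating these variables leaves the equations $f_0-f_j=0$ and $\nabla\mathcal L=0$ in $(x,\beta)$. Their Jacobian is $\left(\begin{smallmatrix}D^\top&0\\ \nabla^2\mathcal L&D\end{smallmatrix}\right)$. Let $W$ be the restriction of the form $\nabla^2\mathcal L(x)$ to $\ker D^\top$. Then

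$$|\det\Xi'|=|\det H_0|\;b^{m(k+1)}a^{n-k}\det(D^\top D)\,J,\qquad J:=\frac{|\det W|}{a^{n-k}}\prod_{j=0}^k\frac{|\det H_j|}{b^m}.$$

By Claim 1, $J\le C(1+|\beta|)^{n-k}$, and $J\to|\nu|^{n-k}$ for fixed $\beta$.

*Step 2: the conditioning.* First condition $f$ on $\nabla_yf(p_j)=0$ and $f(p_j)=t$ for all $j$. The density of this conditioning is $(2\pi)^{-m(k+1)/2}\varphi(t)^{k+1}$. The vectors $g_0,\dots,g_k$ remain independent standard normals.

Given $f$, substitute $\eta=-H_0\theta/c$, so that $|\det H_0|\,d\theta=c^m\,d\eta$. The remaining equations in $\Xi=0$ say that $\nabla\xi(p_0)$ equals

$$\omega=\big(-(\rho g_0+D\beta)/c+\nabla^2_{xy}f(p_0)H_0^{-1}\eta,\ \ \eta\big). \tag{9}$$

Condition $\xi$ on this and on $\xi(p_0)=u$. This contributes the density $c^{-n-m}\varphi_{n+m}(\omega)\varphi(u)$. Write $\mathbb E^*$ for the expectation under the two successive conditionings.

Now set $t=b+\tau/b$ and $\rho t+cu=v+cs/a$. Then $dt\,du=d\tau\,ds/(ab)$ and $a(u-a)=s-\gamma_a\tau$, where $\gamma_a=\rho a/(cb)\to\gamma$. By (3),

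$$|Y|(2\pi)^{-m/2}b^m\varphi(t)=b\,e^{-\tau-(t-b)^2/2},\qquad |X|\varphi(u)=(2\pi)^{n/2}a^{1-n}e^{-s+\gamma_a\tau-(u-a)^2/2}.$$

Therefore $\frac1{k!}\mathbb E\sum\chi$ equals

$$\frac{(b/a)^k}{k!}\ \operatorname*{av}_{z}\int e^{-s-(k+1-\gamma_a)\tau}\,Q\,\frac{(2\pi)^{n/2}}{c^n}\,\mathbb E^*\big[\varphi_{n+m}(\omega)\det(D^\top D)\,J\,\chi\big]\,d\tau\,ds\,d\beta\,d\eta. \tag{10}$$

Here $\operatorname{av}_z$ is the integral over separated tuples divided by $|Y|^{k+1}$. The factor $Q=e^{-(k+1)(t-b)^2/2-(u-a)^2/2}$ is at most one and tends to one pointwise.

*Step 3: domination.* We use the following identity, proved in Appendix A.2.

**Claim 2** *For $\epsilon>0$ and independent standard normal $g_0,\dots,g_k\in\mathbb R^n$,*

$$\frac{(2\pi)^{n/2}}{\epsilon^n}\,\mathbb E\Big[\det(D^\top D)\,\varphi_n\Big(\frac{\rho g_0+D\beta}{\epsilon}\Big)\Big]=\frac{n!}{(n-k)!}\cdot\frac{(k+1)\epsilon^2+\rho^2}{\big(\epsilon^2+(\rho+\sum_j\beta_j)^2+|\beta|^2\big)^{(n+2)/2}}.$$

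Suppose $\chi=1$. Then $\nabla^2_{xy}f(p_0)H_0^{-1}=o(1)$, so (9) gives

$$\varphi_{n+m}(\omega)\le Ce^{-\kappa|\rho g_0+D\beta|^2-\kappa|\eta|^2}.$$

Also $s>s_0$, $\tau\ge-b$, and the event $E_1=\{M'(x)<t\}$ occurs, where $Y'$ omits the balls about $z_0,\dots,z_k$. This event is independent of the $g_j$ and of all the conditioned variables.

The integrand of (10), including the expectation over the $g_j$, is thus dominated by an integrable product. In $\beta$, Claim 2 and the bound on $J$ give the integrable function $C(1+|\beta|)^{-k-2}$. For $\tau\le0$ use the second line of (4). For $\tau\ge0$ use $\gamma<1$. Integrability in $s$ and $\eta$ is immediate.

*Step 4: the limit.* Tuples with two points closer than $3\ell$ form a vanishing fraction of $Y^{k+1}$ and can be ignored. For the others we have the following claim, proved in Appendix A.3.

**Claim 3** *Fix $\tau$, $s>s_0$, $\beta\in A$ and $\eta$. Condition also on $g_0,\dots,g_k$, with $D$ of full column rank. Uniformly over tuples with mutual distances at least $3\ell$:*

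*(a) if $\nu>0$, then $\mathbb E^*\chi=\exp(-e^{-\tau})\,G(s)+o(1)$;*

*(b) if $\nu<0$ and $k<n$, then $\chi=0$ for large $a$.*

If $\nu\le0$ and $k<n$, then $J\chi\to0$, by Claim 3(b) when $\nu<0$ and by Step 1 when $\nu=0$. So (10) tends to zero, as (8) requires.

If $\nu>0$, then on $\chi=1$ we have $J\to\nu^{n-k}$ and $\varphi_{n+m}(\omega)\to\varphi_n((\rho g_0+D\beta)/c)\,\varphi_m(\eta)$. Apply dominated convergence, Claim 3(a), Claim 2 with $\epsilon=c$, and

$$\int_{\mathbb R}e^{-(k+1-\gamma)\tau}\exp(-e^{-\tau})\,d\tau=\Gamma(k+1-\gamma).$$

Since $(k+1)c^2+\rho^2=1+kc^2$, the result is (8). □

### 2.4 Limit laws

**Theorem 1** *Assume (A1)–(A3) and $\rho<\rho_+$. Then*

$$\mathbb P(K=k)\to w_k/w,\qquad k=0,\dots,n .$$

*If $\rho\le\rho_-$, this says that whp $K=n$. If $\rho_-<\rho<\rho_+$, every $w_k$ is positive, and for all $s\in\mathbb R$ and all symmetric Borel sets $A$,*

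$$\mathbb P\Big(K=k,\ \beta^*\in A,\ V\le v+\frac{cs}{a}\Big)\to\frac{\mu_k(A)}{w}\,\exp(-we^{-s}).$$

*Proof* Let $\rho\le\rho_-$. Lemma 4 gives $\mathbb P(K<n,\ s^*>s_0)\to0$ for every $s_0$. Letting $s_0\to-\infty$ and using Lemmas 1(b) and 3 shows that whp $K=n$.

Let $\rho>\rho_-$. Summing (8) over $k$ gives

$$1-G(s_0)=w\int_{s_0}^\infty e^{-s}G(s)\,ds+o(1).$$

By Helly's theorem, every subsequence of the functions $G$ has a further subsequence with a monotone limit $G_\infty$. This limit satisfies the equation without the error term at its continuity points. It is therefore continuous, solves $G_\infty'=we^{-s}G_\infty$, and tends to one at $+\infty$. Hence $G(s)\to\exp(-we^{-s})$.

The right side of (8) now tends to $\mu_k(A)\big(1-\exp(-we^{-s_0})\big)/w$. Letting $s_0\to-\infty$ gives $\mathbb P(K=k,\beta^*\in A)\to\mu_k(A)/w$. Subtracting the two limits completes the proof. □

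Above the upper threshold, the follower's best response lies close to the leader's favorite point, and ties disappear.

**Theorem 2** *Assume (A1)–(A3) and $\rho>\rho_+$. Then whp $K=0$ and (1) holds with an empty sum.*

*Proof* Put $\bar v=\sqrt{a^2+b^2}$. The hypothesis gives $\rho\bar v\ge(1+\kappa)b$ for large $a$. Use the grid from Lemma 2, and call a grid point $q=(x,y)$ *$\varepsilon$-high* if $F(q)\ge(1-\varepsilon)\bar v$. The expected number of such points is at most $e^{\varepsilon\bar v^2+O(\ln a)}$. Whp one exists, since the grid carries $\kappa|X||Y|$ independent values of $F$.

The fields $F(q+\cdot)-F(q)r$ and $f(q+\cdot)-\rho F(q)r$ are independent of $F(q)$. So is $f$ outside the ball of radius $\ell-1$ about $q$. By (T1) and a union bound, there is a $C$ independent of $\varepsilon$ such that whp every $\varepsilon$-high point satisfies the following:

- both of these fields have $C^2(2B)$ norm at most $C\sqrt\varepsilon\,a$;
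- $f(x',z)\le b+C\sqrt\varepsilon\,a$ whenever $|x'-x|\le1$ and $|z-y|\ge\ell$.

Let $\varepsilon$ be small and $|x'-x|\le1/a$. Then $f(x',y)$ exceeds the last bound. By (2), $S(x')$ lies within $O(\varepsilon^{1/4})$ of $y$, where $\nabla^2_{yy}f$ is negative definite. Thus $S(x')$ is a single nondegenerate point, and at that point $F\ge(1-O(\sqrt\varepsilon))\bar v$.

Since $\varepsilon$ is arbitrary, $V\ge(1-o(1))\bar v$ in probability. So, for a fixed small $\varepsilon$, whp the grid point nearest to the optimum is $\varepsilon$-high. Hence $S(x^*)$ is a single nondegenerate point, and (1) follows from the implicit function theorem. □

**Corollary 1** *Assume (A1)–(A3). The probability that (1) has a solution with at most one nonzero $\beta_j$ tends to $(w_0+w_1)/w$ if $\rho<\rho_+$, and to one if $\rho>\rho_+$.*

*Proof* For $\rho<\rho_+$, Lemma 3 shows that whp such a solution exists exactly when $K\le1$. Now apply Theorems 1 and 2. □

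**Corollary 2** *If $\rho=0$, then, with $A_0=1$,*

$$w_k=\sqrt{k+1}\;A_k\,(4\pi\alpha)^{k/2}\,\frac{\Gamma((n+1)/2)}{\Gamma((n-k+1)/2)}.$$

*Proof* The denominator in (7) is $(1+\beta^\top\Sigma\beta)^{(n+2)/2}$, where $\Sigma=I+\mathbf 1\mathbf 1^\top$ has determinant $k+1$. This is the Gram matrix of the edges at a vertex of a regular simplex. So $\Sigma^{1/2}$ maps $\mathbb R^k_+$ onto a cone of normalized angle $A_k$. Now use

$$\int_{\mathbb R^k}(1+|h|^2)^{-(n+2)/2}\,dh=\pi^{k/2}\,\frac{\Gamma((n-k)/2+1)}{\Gamma(n/2+1)}$$

and the duplication formula for $\Gamma$. □

Our last theorem describes the limit law when $n$ is large. The limit in $n$ is taken after the limit in the volumes.

**Theorem 3** *Let $(\alpha,\rho)$ range over a compact subset of $\{\rho_-<\rho<\rho_+\}$, and put $\lambda_*=\alpha(1-\gamma)/(1+\alpha)$. For every $\varepsilon>0$ there are $C,\kappa>0$ such that, for all $n$,*

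$$\sum_{k:\,|k/n-\lambda_*|>\varepsilon}\frac{w_k}{w}\le Ce^{-\kappa n}.$$

For $\rho=0$ and $\alpha=m/n$, the center is $n\lambda_*=nm/(n+m)$.

*Proof* For $t\ge0$ put

$$\sigma(t)^2=c^2+(\rho+t)^2,\qquad \Theta(t)=\frac{\nu+t\sqrt\alpha}{\sigma(t)},\qquad \lambda(t)=\frac{t\sqrt\alpha}{\nu+t\sqrt\alpha}.$$

The numerator of $\Theta$ is $c+(\rho+t)\sqrt\alpha$. By Cauchy–Schwarz, $\Theta\le\sqrt{1+\alpha}$, with equality only at $t_*=c\sqrt\alpha-\rho>0$. Also $\Theta(\infty)=\sqrt\alpha$ and $\lambda(t_*)=\lambda_*\in(0,1)$.

For $k\ge1$, write $\beta=tp$ in (7), with $p$ uniform on the unit simplex. The radial measure is $t^{k-1}dt/(k-1)!$. Up to a factor between $n^{-C}$ and $n^C$, the weight $w_k$ equals

$$\int_0^\infty\binom{n-1}{k-1}\lambda^{k-1}(1-\lambda)^{n-k}\ \Theta^{n-1}\sigma^{-3}\ \mathbb E\big(1+t^2|p|^2/\sigma^2\big)^{-(n+2)/2}\,dt .$$

The last expectation is at most one. Since $\mathbb E|p|^2=2/(k+1)$, Jensen's inequality bounds it below by a positive constant when $k=\lceil n\lambda_*\rceil$. Taking this $k$ and $|t-t_*|\le1/n$ gives $w\ge n^{-C}(1+\alpha)^{n/2}$.

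Now sum over $k$ with $|k/n-\lambda_*|>\varepsilon$. For $t$ near $t_*$, the binomial tail is exponentially small. For all other $t$, $\Theta(t)$ is bounded away from $\sqrt{1+\alpha}$. The same holds for the remaining term $w_0=\Theta(0)^n\,\Gamma(1-\gamma)$. All bounds are uniform on the compact set. □

## 3 Examples

### 3.1 Comparison with Theorem 4 of Ke and Ryan [9]

**Example 1** Let $X=[-\frac12,\frac12]^2$, $Y=[-2,2]$, and

$$F=x_1+x_2-4y^2,\qquad f=y^2\Big(-(y^2-1)^2+\tfrac{1+y}{2}\,x_1+\tfrac{1-y}{2}\,x_2\Big).$$

A nonzero best response makes the bracket nonnegative. This forces $y^2\ge1-1/\sqrt2>\frac14$, and hence $F<0$. If $y=0$ is a best response, comparison with $y=\pm1$ gives $x_1,x_2\le0$. So the unique optimum is $x^*=0$, $y^*=0$, and $S(x^*)=\{-1,0,1\}$.

At the optimum, $\nabla_xf=0$, $\nabla^2_{xy}f=0$ and $\nabla^2_{yy}f=-2$. The first line of (1) reads

$$(1,1)-\beta_1(1,0)-\beta_2(0,1)=0,$$

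so both multipliers equal one. Yet qualifications (Q1)–(Q4) of [9] are vacuous here, and (Q5)–(Q9) hold for either alternate best response with $d=(-1,-1,0)$. Thus Theorem 4 of [9] fails for this program. Corollary 1 measures how often such a failure occurs in our model.

### 3.2 Comparison with the generic theory of Jongen and Shikhman [8]

**Example 2** For $n=1$, the generic theory allows the optimum to occur either at a tie or away from one. Theorem 1 gives the odds. Since $\int_0^\infty(1+2\rho\beta+2\beta^2)^{-3/2}d\beta=1/(\sqrt2+\rho)$, for $\rho_-<\rho<\rho_+$ we have

$$\frac{\mathbb P(K=1)}{\mathbb P(K=0)}\to\frac{(c\sqrt\alpha-\rho)(\sqrt2-\rho)}{c\,(c+\rho\sqrt\alpha)}.$$

For $m=1$, equal sides and independent objectives, the optimum is at a tie with limiting probability $2-\sqrt2$.

### 3.3 Independent objectives in low dimensions

**Example 3** Take $\rho=0$ and equal sides. The first solid angles are

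$$A_1=\tfrac12,\quad A_2=\tfrac16,\quad A_3=\frac{3\arccos\frac13-\pi}{4\pi},\quad A_4=\frac{\arccos\frac14}{2\pi}-\frac15 .$$

Corollaries 1 and 2 give these limiting probabilities.

| $(n,m)$ | $K=0$ | $K=1$ | $K=2$ | $K=3$ | $K=4$ | one term suffices |
|---|---|---|---|---|---|---|
| (1,1) | .414 | .586 | | | | 1 |
| (2,1) | .288 | .452 | .261 | | | .739 |
| (2,2) | .199 | .441 | .360 | | | .640 |
| (3,3) | .104 | .293 | .375 | .228 | | .396 |
| (4,4) | .057 | .190 | .310 | .296 | .148 | .247 |

With three variables per player, a single alternate best response already fails more often than it succeeds.

## A Appendix: Deferred proofs

### A.1 Proof of Claim 1

The function $f(p_j+\cdot)/b$ is within $O(a^{-1/3})$ of $r$ in $C^3(B)$. By (2), every point of $p_j+B$ with $f\ge b-a^{2/3}$ is within $O(a^{-1/6})$ of $p_j$. This includes every point with $f\ge f(p_j)$ or $f\ge b-1$. On any ball of radius $o(1)$ about $p_j$,

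$$\nabla^2f=-bI+o(a).$$

So $f$ is strictly concave there, which proves (a).

The implicit function theorem gives $\zeta_j$, with derivative $-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f=o(1)$. Hence $\zeta_j$ extends over $U$ and stays within $o(1)$ of $z_j$. Strict concavity makes it the only critical point in $y$ nearby, which proves (b).

The $C^3$ bound gives $\zeta_j''=O(1)$. We also have

$$\nabla^2f_j=\nabla^2_{xx}f-\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f=-bI+o(a),$$

so $\nabla^2(f_0-f_j)=o(a)$. Finally, $F(p_0+\cdot)$ is within $2a^{2/3}$ of $vr$ in $C^3(B)$. Along the graph of $\zeta_0$, therefore, $\nabla F=o(a)$ and $\nabla^2F=-vI+o(a)$. The chain rule gives (5). □

### A.2 Proof of Claim 2

Let $g$ be a further independent standard normal vector, and put $T=\epsilon g+\rho g_0+D\beta$. The coordinates of $T$ are independent, with variance

$$\sigma^2=\epsilon^2+\Big(\rho+\sum_j\beta_j\Big)^2+|\beta|^2.$$

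The left side of the claim equals $(2\pi)^{n/2}p_T(0)\,\mathbb E[\det(D^\top D)\mid T=0]$, and $(2\pi)^{n/2}p_T(0)=\sigma^{-n}$.

Given $T=0$, the rows of $D$ are independent centered Gaussian vectors with a common covariance $\Sigma'$. By Cauchy–Binet, the conditional expectation is $\frac{n!}{(n-k)!}\det\Sigma'$.

Unconditionally, a row of $D$ has covariance determinant $k+1$. Given that row, the corresponding coordinate of $T$ has variance $\epsilon^2+\rho^2/(k+1)$. Computing their joint covariance determinant in both orders gives $\sigma^2\det\Sigma'=(k+1)\epsilon^2+\rho^2$. □

### A.3 Proof of Claim 3

(b) If $\chi=1$, then $x$ solves (6) locally, with independent constraint gradients and multipliers $\beta$. The second-order necessary condition makes $\nabla^2\mathcal L(x)$ negative semidefinite on $\ker D^\top$, which is nonzero when $k<n$. For $\nu<0$ and large $a$, this contradicts (5).

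(a) Let $\tilde f$ and $\tilde\xi$ be unconditioned copies of the fields. By Gaussian regression, the conditioned field $f$ can be realized as

$$f=\tilde f+\sum_{j=0}^k\Big[\big(t-\tilde f(p_j)\big)\,r(\cdot-p_j)-\big((g_j,0)-\nabla\tilde f(p_j)\big)^\top\nabla r(\cdot-p_j)\Big].$$

The field $\xi$ is obtained from $\tilde\xi$ in the same way, with the single point $p_0$ and the data $(u,\omega)$. The $C^3(B)$ norms of $f(p_j+\cdot)-br$ are bounded in probability. Hence so is $\omega$, and so is the norm of $\xi(p_0+\cdot)-ar$. Thus whp all the bump conditions hold. Outside the balls $p_j+B$, the fields agree with their unconditioned copies.

Let $E_2$ be the event that every feasible point $(x',y')$ with $|x'-x|\ge\ell$ has $F\le v+cs/a$. The events $E_1$ and $E_2$ depend on the unconditioned fields on sets at distance at least $\ell$, so they are independent. By (4), $\mathbb P(E_1)\to\exp(-e^{-\tau})$. By stationarity, the unconditioned optimum has its $x$-coordinate within $\ell$ of $x$ with probability $O(1/|X|)$. So $\mathbb P(E_2)=G(s)+o(1)$.

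Clearly $\chi=1$ implies $E_1\cap E_2$. For the converse, assume $E_1\cap E_2$, the bump conditions, and the following events, each of which holds whp:

1. $M'\ge b-1$ on $X$, by Lemma 1(a);
2. the conclusion of Lemma 2(b) holds for the unconditioned fields;
3. $|\xi|\le\sqrt a$ on $p_j+B$ for all $j\ge1$.

By $E_1$ and Claim 1(a), $S(x)=\{z_0,\dots,z_k\}$. It remains to show that $p_0$ is optimal. Suppose that a feasible point $p'=(x',y')$ has $F(p')>F(p_0)=v+cs/a$. Then $|x'-x|<\ell$ by $E_2$, and $f(p')\ge b-1$ by event 1. By event 2, $p'$ lies in some ball $p_j+B$.

If $j\ge1$, then $f(p')=b+O(a^{2/3})$. By event 3, $F(p')\le\rho b+O(a^{2/3})<v-1$, a contradiction.

So $j=0$. By Claim 1(b), $x'\in U$ and $y'=\zeta_0(x')$. Feasibility gives $f_0(x')\ge f_j(x')$ for all $j$. Since $\nu>0$, (5) makes $\mathcal L$ concave on $U$, and $\nabla\mathcal L(x)=0$ by the conditioning. Therefore

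$$F(p')\le\mathcal L(x')\le\mathcal L(x)=F(p_0),$$

again a contradiction. Hence $\chi$ equals the indicator of $E_1\cap E_2$ outside an event of vanishing probability. □
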